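# What Conversations Buy: Tight Round Complexity for Federated Bandits with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated conversational bandits, $M$ clients with different arm sets learn a common $d$-dimensional preference vector from rewards and from answers about key terms. The FedConPE algorithm of Li, Liu and Lui uses key terms to avoid uploading arm sets. We determine the cost of doing without both. For $M$ polynomial in $d$, messages of polynomial size and quasi-polynomially many arms, near-optimal regret requires $\Omega(\log d/\log\log d)$ communication rounds without conversations, and this many suffice. With conversations at a constant rate, the answer falls to $\Theta(\log\log d)$. The lower bound holds for every algorithm. We also show that the optimal worst-case cost of an $r$-round protocol for multi-client G-optimal design is $\min\{M,d\}^{1/(r+1)}$, up to logarithmic factors.

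## 1 Introduction

A recommender system deployed in several regions serves a different catalog in each. Pooling feedback helps when the regions explore complementary directions of the feature space. A region cannot tell from its own catalog which directions the others already cover.

Two remedies have been proposed. Huang et al. [2021] upload the active arm sets and let the server compute a *multi-client G-optimal design*. Li et al. [2024] propose FedConPE, whose messages contain only $O(d^2)$ numbers and which covers the missing directions by asking users about key terms. Both papers report regret $\widetilde O(\sqrt{dMT})$ with $O(\log T)$ rounds. They leave two questions open.

- **Are conversations ever necessary?** The $\Omega(\sqrt{dMT})$ lower bound of Li et al. applies with or without key terms, so it does not separate the two settings.
- **How much interaction does a good design need?** Clients might replace the upload of their arm sets by a few exchanges of short messages.

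We answer both by counting communication rounds. Near-optimal regret requires frequent conversations, very long messages, or many rounds, and any one of these is enough. Our contributions are as follows.

- **Regret lower bound.** With $r$ rounds, polynomial messages and conversation rate $\rho$, every algorithm has regret
$$\widetilde\Omega\Big(\sqrt{dMT\cdot\min\big\{1/\rho,\ \min\{M,\sqrt d\}^{1/(r+1)}\big\}}\Big).$$
- **Exact exponent for design.** For every $r$, we prove upper and lower bounds on the design cost that match up to logarithmic factors. Our protocol sends one $d\times d$ matrix per client per round, however many arms there are.
- **Tight round complexity.** Conversations reduce the number of rounds from $\Theta(\log d/\log\log d)$ to $\Theta(\log\log d)$.

The main lower bound builds on the round elimination method of Alon et al. [2015] and Assadi and Khanna [2018]. Appendix F discusses related work.

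## 2 Problem Formulation

### 2.1 Federated Conversational Bandits

Write $[M]=\{1,\dots,M\}$ and $\|x\|_H^2=x^\top Hx$. For a finitely supported measure $\lambda$ on $\mathbb R^d$, let $|\lambda|$ be its mass and $V(\lambda)=\sum_x\lambda(x)xx^\top$. Throughout, $d,M\ge2$ and $n=\min\{M,d\}$.

Client $i\in[M]$ privately holds a fixed list $\mathcal A_i$ of at most $K$ unit vectors spanning $\mathbb R^d$. At each step $t\in[T]$ it pulls an arm $a_{i,t}\in\mathcal A_i$. It may also ask about one key term from a public finite set $\mathcal K$ of unit vectors. An arm or key term $x$ returns $\langle x,\theta^*\rangle$ plus independent 1-subgaussian noise, where $\|\theta^*\|\le1$. The regret is
$$R(T)=\mathbb E\sum_{i=1}^M\sum_{t=1}^T\Big(\max_{a\in\mathcal A_i}\langle a,\theta^*\rangle-\langle a_{i,t},\theta^*\rangle\Big).$$

An algorithm has *conversation rate* $\rho\in[0,1]$ if each client asks at most $\rho T$ questions. The following assumption of Li et al. is needed only for our upper bounds with conversations.

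**Assumption 1.** There is $C\in(0,1]$ such that every unit vector $v$ satisfies $\langle x,v\rangle\ge C$ for some $x\in\mathcal K$.

### 2.2 Communication Model

In one *round*, all clients simultaneously upload $B\ge1$ bits each. The server replies with messages of any length and announces the time of the next round, if there is one. The time of the first round is fixed in advance. Several rounds may occur between two steps. Clients adapt freely between rounds, and randomness may be shared.

We count bits because one real scalar can encode a whole arm set. In the lower bounds, all uploads may be visible to everyone.

### 2.3 The Design Problem

In the design problem, each client holds a finite nonempty set $\mathcal A_i$ of unit vectors, not necessarily spanning. After $r$ rounds, client $i$ outputs a distribution $\pi_i$ on $\mathcal A_i$ and a measure $\mu_i$ on $\mathcal K$ with $|\mu_i|\le\rho$. For a ridge parameter $\eta\in(0,1]$, define
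$$W=\eta I+\sum_i\big(V(\pi_i)+V(\mu_i)\big),\qquad \mathrm{cost}=\frac1d\sum_i\max_{a\in\mathcal A_i}\|a\|^2_{W^{-1}}.$$
Apart from the ridge, the key terms and the normalization, this is the objective of Huang et al.

## 3 Algorithms & Theoretical Analysis

### 3.1 Challenges

A protocol with short messages must find the useful arms without listing them. A lower bound must control what clients learn from rewards. In particular, a client that discovers its best arm could reveal the structure of a hard instance to all the others.

### 3.2 Intuition

For the protocol, each client measures how much extra sampling would bring all its arms below a target variance. For $H\succ0$ and $\gamma>0$, a *deficit* of client $i$ at $(H,\gamma)$ is a measure $\lambda\ge0$ on $\mathcal A_i$ maximizing the concave function
$$\ln\det(H+V(\lambda))-\gamma|\lambda|.$$
Clients share their deficits, normalized to unit mass, and then raise their targets. We show that the deficits shrink geometrically.

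For the lower bound, each client owns an arm whose direction is poorly covered by all other arms. That arm lies inside $r+1$ nested random subspaces, each concealed among decoys, and a round uncovers only one level. We use many independent copies of this structure and reward at most one hidden arm per copy. A lucky discovery then says nothing about the other copies.

### 3.3 Algorithms

**Algorithm 1 (design in $r$ rounds).** Set $h=r+1$, $\xi=n^{1/h}$, $H_0=\frac\eta2I$, and
$$\Gamma=\{2^j\xi d/M:\ 0\le j\le\lceil\log_2(hM)\rceil\}.$$
For $t=1,\dots,h$:

1. *Client side.* For every $\gamma\in\Gamma$, client $i$ computes a deficit $\lambda_i^{t,\gamma}$ at $(H_{t-1},t\gamma)$. It sets $\nu_i^t=\sum_\gamma\lambda_i^{t,\gamma}/|\lambda_i^{t,\gamma}|$, omitting zero deficits. It rounds $V(\nu_i^t)$ to a matrix $U_i^t$ satisfying
$$V(\nu_i^t)\preceq U_i^t\preceq V(\nu_i^t)+\tfrac{\eta}{2hM}I.$$
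2. *Server side.* Put $H_t=H_{t-1}+\sum_iU_i^t$. For $t\le r$, the server collects the $U_i^t$ and broadcasts $H_t$. The matrix $H_h$ is used only in the analysis.

Client $i$ outputs $\mu_i=0$ and $\pi_i\propto\sum_t\nu_i^t$. If this sum is zero, $\pi_i$ is arbitrary.

**Algorithm 2 (phased elimination).** Initially all arms are active. Let $\beta=1+\sqrt{2\ln(2KM^2T^2)}$. A phase of size $N$ lasts $2N$ steps and proceeds as follows.

1. Obtain a design for the active sets with $\eta=1/T$. By Carathéodory's theorem, reduce each support to at most $d^2$ points without changing its matrix or mass.
2. Client $i$ pulls each $a$ exactly $\lceil N\pi_i(a)\rceil$ times and asks each $x$ exactly $\lceil N\mu_i(x)\rceil$ times. Spare steps go to any active arm, and their feedback is discarded.
3. From this phase's observations $(x,o)$, compute $G=I+\sum xx^\top$ and $\widehat\theta=G^{-1}\sum ox$.
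4. Let $v_i$ be the maximum of $\|a\|_{G^{-1}}$ over the active arms of client $i$, and let $\varepsilon_i=\beta v_i+1/T$. Remove the arms whose estimated mean is more than $2\varepsilon_i$ below that client's best.

In a *local* phase, each client uses its own data and a design maximizing $\ln\det(\eta I+V(\pi_i))$. In a *pooled* phase, the sums in step 3 run over all clients, which takes one round.

Given $y\ge2$ and an integer $s$, set
$$y_j=y^{(3/2)^j},\qquad L=\min\{j\ge1:y_j\ge M\},\qquad N_j=\lceil T/y_j\rceil+s.$$
Run local phases of sizes $s,2s,4s,\dots$, ending with the first size that is at least $N_L$. Then run pooled phases of sizes $N_L,\dots,N_1$. After the last phase, or as soon as a phase does not fit in the horizon, pull arbitrary active arms.

### 3.4 Theoretical Analysis

Theorems 1–4 are proved in Appendices B–E, respectively.

**Theorem 1 (Design upper bound).**

- (a) Algorithm 1 uses $r$ rounds, no key terms and $B=O(d^2\log(hdM/\eta))$. Its cost is at most $6h^3|\Gamma|\,n^{1/(r+1)}$.
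- (b) Under Assumption 1, cost at most $1/(\rho C^2)$ is achievable without communication.
- (c) With unrestricted messages, cost at most $1$ is achievable in one round without key terms.

**Theorem 2 (Regret upper bound).** With designs from the corresponding part of Theorem 1, Algorithm 2 achieves
$$R(T)=O\big(\beta(y+L)\sqrt{\Phi\,dMT}+\beta LMs\big)$$
with the following parameters.

| Mode | Rounds | Bits per upload | $\Phi$ | $s$ |
|---|---|---|---|---|
| (a) No conversations | $L+6\ln n/\ln y$ | $O(d^2\log(dMT))$ | $\ln^4M$ | $d^2$ |
| (b) Rate $\rho>0$, Assumption 1 | $L$ | $O(d^2\log(dMT))$ | $1/(\rho C^2)$ | $\lceil d^2/\rho\rceil$ |
| (c) Arm sets uploaded | $2L$ | unrestricted | $1$ | $d^2$ |

For our main result, define
$$\Psi_r(x)=\frac{10^{-5}\,x^{1/(r+1)}}{(r+1)^2\ln(dMB)}.$$

**Theorem 3 (Lower bound with bounded messages).** Let $K\ge(dMB)^{7(r+1)}$ and $1\le\alpha\le1/\rho$. The following hold for every key-term set and every algorithm with $r$ rounds, $B$-bit uploads and conversation rate $\rho$.

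- (a) If $\alpha\le\Psi_r(n)$ and $\eta\le1/d$, some design instance has expected cost at least $\alpha/48$.
- (b) If $\alpha\le\Psi_r(\min\{M,\sqrt d\})$ and $T\ge d^2$, some bandit instance has $R(T)\ge\sqrt{\alpha\,dMT}/100$.

**Remark 1.** For $\eta\le1/d$, standard-basis arm sets force cost at least $M/\operatorname{tr}W\ge1/3$, which covers the case $\Psi_r(n)<1$. Thus, for constant $C$, with $B$ large enough for Algorithm 1 and $K$ as in Theorem 3, the optimal worst-case design cost is
$$\min\{n^{1/(r+1)},\,1/\rho\}$$
up to factors polynomial in $r+1$ and $\log(dMB)$. Enlarging messages from $\widetilde O(d^2)$ bits to any polynomial size leaves the exponent unchanged.

**Remark 2.** The analysis of FedConPE trades a conversation rate of $1/(NC^2)$ for a factor $\sqrt N$ in regret. For constant $C$, Theorem 3(b) shows that no $r$-round algorithm improves the order of this trade until $N$ exceeds $\Psi_r(\min\{M,\sqrt d\})$. For fixed $r$, the hard instances have polynomially many arms.

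**Theorem 4 (Lower bound with unrestricted messages).** Let $T\ge dM$. For any message size, key-term set and conversation rate, every $r$-round algorithm has, on some instance with $K=d$,
$$R(T)\ge\frac{M^{2^{-r-1}}\sqrt{dMT}}{32(r+1)^2}.$$

**Corollary 1 (Round complexity).** Let $d\to\infty$ with
$$M=d^{\Theta(1)},\qquad Md^3\le T\le d^{O(1)},\qquad d^3\le B\le d^{O(1)},\qquad K=\lceil e^{\ln^2d}\rceil.$$
Fix $a\ge5$. The least number of rounds that guarantees $R(T)\le\sqrt{dMT}\,\ln^ad$ is

- $\Theta(\log d/\log\log d)$ if $\rho\le(\ln d)^{-2a-1}$, including $\rho=0$;
- $\Theta(\log\log d)$ if Assumption 1 holds and $\rho,C$ are positive constants.

*Proof.* Apply Theorem 2 with $y=\ln d$. Then $\beta=O(\ln d)$, $L=O(\ln\ln d)$ and $Ms=O(\sqrt{dMT})$, which gives both upper bounds.

For the first lower bound, take $\alpha=(\ln d)^{2a+1}$. The hypotheses of Theorem 3(b) hold when $r+1\le c\ln d/\ln\ln d$ for a small constant $c>0$. For the second, if $r\le\frac12\log_2\ln d$, Theorem 4 gives $R(T)\ge e^{\Omega(\sqrt{\ln d})}\sqrt{dMT}$. ∎

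## 4 Conclusion

Conversations have a provable benefit in the setting of FedConPE: when arm sets are too large to upload, they reduce the required interaction almost exponentially. We determined both round complexities up to constants, and the design exponent for every $r$. The exact *regret* exponent for a fixed $r$ remains open.

## Appendix A Preliminaries

We use Carathéodory's theorem, the minimax theorem, basic properties of mutual information, and the following facts [Lattimore and Szepesvári, 2020, Chapters 14, 15 and 20].

**Lemma 1.**

- (a) For $\psi\in[0,1]$, $|\mathbb E_P\psi-\mathbb E_Q\psi|\le\sqrt{\mathrm{KL}(P\|Q)/2}$.
- (b) For boundedly many adaptively chosen vectors $x_t$ with standard Gaussian noise, $\mathrm{KL}(P_\theta\|P_{\theta'})=\frac12\mathbb E_\theta\sum_t\langle x_t,\theta-\theta'\rangle^2$.
- (c) For a fixed design and a fixed $a$, the estimate of Algorithm 2 satisfies $|\langle a,\widehat\theta-\theta^*\rangle|\le(1+\sqrt{2\ln(2/\delta)})\|a\|_{G^{-1}}$ with probability at least $1-\delta$.

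## Appendix B Proof of Theorem 1 (Design Upper Bound)

A deficit exists because the log-determinant grows only logarithmically in $|\lambda|$. The first-order conditions give
$$\|a\|^2_{(H+V(\lambda))^{-1}}\le\gamma\quad\text{for all }a\in\mathcal A_i,\tag{1}$$
with equality on the support of $\lambda$. Summing against $\lambda$,
$$\gamma|\lambda|=\operatorname{tr}\big(V(\lambda)(H+V(\lambda))^{-1}\big)\le d.\tag{2}$$

**Lemma 2 (Contraction of deficits).** Let $H'\succeq H\succ0$ and $\gamma'>\gamma$. If $\lambda,\lambda'$ are deficits of one client at $(H,\gamma)$ and $(H',\gamma')$, then
$$(\gamma'-\gamma)|\lambda'|\le\operatorname{tr}\big(V(\lambda)H'^{-1}\big).$$

*Proof.* Change coordinates so that $H'=I$. Put $V=V(\lambda)$, $V'=V(\lambda')$ and $Q=V'(I+V')^{-1}$. Then $0\preceq Q\preceq I$ and $Q\preceq V'$. By (1) and $H\preceq I$, every arm satisfies $\|a\|^2_{(I+V)^{-1}}\le\gamma$. Using (2),
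$$\begin{aligned}\gamma'|\lambda'|=\operatorname{tr}Q&=\operatorname{tr}\big(Q(I+V)^{-1}\big)+\operatorname{tr}\big(QV(I+V)^{-1}\big)\\&\le\operatorname{tr}\big(V'(I+V)^{-1}\big)+\operatorname{tr}V\le\gamma|\lambda'|+\operatorname{tr}V.\qquad∎\end{aligned}$$

*Proof of Theorem 1(a).* Let $\tau_i=\sum_{t=1}^h\operatorname{tr}(V(\nu_i^t)H_t^{-1})$. Since $\sum_iV(\nu_i^t)\preceq H_t$, we have $\sum_i\tau_i\le hd$.

Fix $i$, and let $\gamma$ be the least element of $\Gamma$ with $\gamma\ge\xi\tau_i$. It exists because $\max\Gamma\ge\xi hd$, and it satisfies
$$\xi\max\{\tau_i,d/M\}\le\gamma\le\xi(2\tau_i+d/M).\tag{3}$$

Write $\omega_t=|\lambda_i^{t,\gamma}|$, so that $V(\lambda_i^{t,\gamma})\preceq\omega_tV(\nu_i^t)$. Lemma 2 gives $\gamma\omega_{t+1}\le\omega_t\tau_i$, hence $\omega_{t+1}\le\omega_t/\xi$. By (2), $\omega_1\le d/\gamma$, so $\omega_h\le\xi d/(\gamma n)$.

Now $V(\nu_i^h)\preceq\min\{1,\tau_i\}H_h$, and (3) gives $\omega_h\min\{1,\tau_i\}\le\min\{M,d\}/n=1$. Therefore $H_{h-1}+V(\lambda_i^{h,\gamma})\preceq2H_h$. By (1), every $a\in\mathcal A_i$ has $\|a\|^2_{H_h^{-1}}\le2h\gamma$. Summing over clients with (3),
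$$\sum_i\max_{a\in\mathcal A_i}\|a\|^2_{H_h^{-1}}\le2h\xi(2hd+d)\le6h^2\xi d.$$
Each $\sum_t\nu_i^t$ has mass at most $h|\Gamma|$, so $H_h\preceq h|\Gamma|W$. The cost bound follows.

To obtain $U_i^t$, round the entries to multiples of $\zeta=\eta/(4hMd)$ and add $d\zeta I$. The entries have magnitude at most $|\Gamma|+1$, which gives the message length.

*Proof of (b).* By the minimax theorem, with $\mu$ ranging over distributions on $\mathcal K$,
$$\max_\mu\lambda_{\min}(V(\mu))=\min_{P\succeq0,\ \operatorname{tr}P=1}\ \max_{x\in\mathcal K}x^\top Px\ge C^2/d.$$
The inequality applies Assumption 1 to a top eigenvector of $P$. Taking $\mu_i=\rho\mu$ for a maximizer $\mu$ gives $W\succeq(\rho MC^2/d)I$.

*Proof of (c).* The server collects the arm sets and maximizes $\ln\det W$. By first-order optimality, each $\pi_i$ is supported on maximizers of $\|a\|^2_{W^{-1}}$ in $\mathcal A_i$. Thus $d\cdot\mathrm{cost}=\sum_i\operatorname{tr}(V(\pi_i)W^{-1})\le d$. ∎

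## Appendix C Proof of Theorem 2 (Regret Upper Bound)

**Resources.** A phase of size $N\ge s$ needs at most $N+d^2\le2N$ pulls. In mode (b) it asks at most $\rho N+d^2\le2\rho N$ questions, so the conversation budget is respected.

In mode (a), the pooled phase of size $N_j$ runs Algorithm 1 with $h_j=\lceil3\ln n/\ln y_j\rceil=O(\ln M)$. Including the data exchange, it uses $h_j$ rounds, and $\sum_jh_j\le L+6\ln n/\ln y$. Modes (b) and (c) use one and two rounds per pooled phase. In every mode, the design of that phase has cost $O(\Phi y_j^{1/3})$.

**Accuracy.** Each design is fixed before its rewards are drawn. By Lemma 1(c), subgaussian tails and a union bound, the following hold outside an event of probability $O(1/(MT))$:

- every active arm has estimation error at most $\beta v_i$ in every phase;
- all observations have magnitude at most $5MT$.

The exceptional event contributes $O(1)$ to the regret. Observations are clipped to this range, so the bit limit always holds.

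Since $G\succeq I$, errors of norm $\zeta\le1/2$ in $G$ and in $\sum ox$ change $\widehat\theta$ by at most $2\zeta(1+\|\sum ox\|)$. Hence $O(\log(dMT))$ bits per entry determine $\widehat\theta$ within $1/T$, and determine an upper estimate of $v_i$ within a factor $2$. With these values in step 4, every estimation error is at most $\varepsilon_i\le2\beta v_i+1/T$. The best arm survives, and every survivor has gap at most $4\varepsilon_i$.

**Regret.** A pooled phase of size $N$ with design cost $\kappa$ has $G\succeq NW$, so $\sum_iv_i^2\le d\kappa/N$. A local phase satisfies this inequality with $\kappa=M$, by Theorem 1(c) for one client. By Cauchy–Schwarz, each later step has total regret at most
$$8\beta\sqrt{dM\kappa/N}+4M/T.\tag{4}$$
The second term contributes at most $4M$ overall. Also, no step costs more than $2M$.

The first local phase costs $O(Ms)$. By (4) and a geometric sum, the other local phases and the first pooled phase cost
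$$O(\beta M\sqrt{dN_L})=O(\beta\sqrt{dMT}+\beta Ms).$$

After the pooled phase of size $N_j$, the first term of (4) is $O(\beta y_{j-1}\sqrt{\Phi dM/T})$, because $y_j^{2/3}=y_{j-1}$. For $j\ge2$, the next phase has at most $2T/y_{j-1}+4s$ steps, so it costs $O(\beta\sqrt{\Phi dMT}+Ms)$. After $j=1$, the remaining steps cost $O(\beta y\sqrt{\Phi dMT})$. Adding these terms proves the theorem. ∎

## Appendix D Proof of Theorem 3 (Lower Bound with Bounded Messages)

Set
$$w=\lceil4400\,\alpha(r+1)\ln(dMB)\rceil,\quad b=(r+1)w,\quad m=b^{r+1},\quad p=(dMB)^6,\quad u=\Big\lfloor\frac d{3m}\Big\rfloor.$$
The hypothesis on $\alpha$ gives $b\le n^{1/(r+1)}/3$. Thus $\alpha\le m\le n/3$ and $d/6\le um\le d/3$. In part (b) it also gives $m\le\sqrt d/3$, so $u\ge3m$.

### D.1 Hidden Arms

A *level-$\ell$ instance* has $b^\ell$ players and dimension $D_\ell=(b+w-1)^\ell$. Each player receives a list of $p^\ell$ unit vectors. One position in each list is designated *hidden*, and the player is not told which. At level $0$, the only list consists of $1\in\mathbb R$.

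To construct level $\ell$, draw a Haar orthogonal matrix of order $D_\ell$. Split its columns into frames $F_1,\dots,F_b$ with $D_{\ell-1}$ columns each, and a frame $F_0$ with $(w-1)D_{\ell-1}$ columns. Let $X_g=\operatorname{span}(F_g,F_0)$. Then do the following independently for each group $g\in[b]$.

1. Draw $J_g$ uniformly from $[p]$ and set $F_{g,J_g}=F_g$. For $k\ne J_g$, let $F_{g,k}$ be an independent uniform orthonormal $D_{\ell-1}$-frame in $X_g$.
2. Draw a level-$(\ell-1)$ instance $\mathcal I_g$ with lists $Y_{g,i}$, and set $Y_{g,i,J_g}=Y_{g,i}$. For $k\ne J_g$, draw $Y_{g,i,k}$ from the marginal law of $Y_{g,i}$, independently for all pairs $(i,k)$.
3. Give player $(g,i)$ the list $(F_{g,k}x:\ k\in[p],\ x\in Y_{g,i,k})$. Its hidden arm is the image under $F_g$ of the hidden arm of $Y_{g,i}$.

By induction, the hidden arms are orthonormal. Also, $D_{r+1}<m(1+\frac1{r+1})^{r+1}<3m$.

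**Lemma 3 (Small overlaps).** Let $P$ project onto the span of the hidden arms. For the arm $a$ at any fixed position of any list, and any integer $j\ge1$,
$$\mathbb E\big[\|Pa\|^{2j}\,\mathbf 1\{a\text{ is not hidden}\}\big]\le(2j/w)^j.$$

*Proof.* Use induction on $\ell$, the case $\ell=0$ being trivial. Suppose the position lies in slot $k$ of group $g$, and condition on $J_g$. If $J_g=k$, the claim is the inductive hypothesis for $\mathcal I_g$.

Otherwise, given the Haar matrix and the embedded instances, $a$ is uniform on the unit sphere of $X_g$. The $b^{\ell-1}\le D_{\ell-1}$ hidden arms of group $g$ lie in $X_g$, and all others are orthogonal to it. So $\|Pa\|^2$ has a beta distribution with $j$-th moment
$$\prod_{t=0}^{j-1}\frac{b^{\ell-1}+2t}{wD_{\ell-1}+2t}\le(2j/w)^j.\qquad∎$$

**Lemma 4 (Round elimination).** Let $1\le\ell\le r+1$. Consider an $(\ell-1)$-round protocol on a level-$\ell$ instance, in which each player publishes $B'$ bits per round. Any fixed player identifies its hidden position with probability at most
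$$1/p+(\ell-1)\sqrt{mB'/p}.$$

*Proof.* Let $g$ be the player's group and $\mathbf F=(F_{g,k})_{k\in[p]}$. Given $X_g$ and $J_g$, these frames are independent and uniform in $X_g$. Hence $\mathbf F$ is independent of $J_g$. For $\ell=1$, the player's input is $\mathbf F$, and the claim follows.

For $\ell>1$, fix the protocol's coins. Let $S$ consist of the Haar matrix, $\mathbf F$, $J_g$ and all inputs of the other groups. Let $\Pi_i$ be the first message of player $(g,i)$, and put $\Pi=(\Pi_i)_i$.

For each $i$, the $p$ lists $Y_{g,i,k}$ are i.i.d. and independent of $S$. The message $\Pi_i$ is a function of these lists and $\mathbf F$. Since $J_g$ is uniform given $\mathbf F$,
$$I(\Pi_i;Y_{g,i}\mid S)=\frac1p\sum_kI(\Pi_i;Y_{g,i,k}\mid\mathbf F)\le\frac1pI\big(\Pi_i;(Y_{g,i,k})_k\mid\mathbf F\big)\le\frac{B'}p.$$

Given $(S,\mathcal I_g)$, the messages $\Pi_i$ are independent, and the law of $\Pi_i$ depends only on $(S,Y_{g,i})$. Subadditivity of entropy gives
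$$I(\Pi;\mathcal I_g\mid S)\le\sum_iI(\Pi_i;Y_{g,i}\mid S)\le mB'/p.$$
The instance $\mathcal I_g$ is independent of $S$. By Lemma 1(a), the joint law of $\mathcal I_g$ and $(S,\Pi)$ is therefore within total variation $\sqrt{mB'/p}$ of the product of their laws.

We now build an $(\ell-2)$-round protocol for level $\ell-1$, whose input plays the role of $\mathcal I_g$.

1. Draw $(S,\Pi)$ with public coins.
2. Player $i$ privately draws its other $p-1$ lists from their conditional law given $(S,\Pi_i,Y_{g,i})$, arbitrarily where that law is undefined.
3. Run the original protocol from its second round, simulating the other groups from $S$. Output the position within the chosen slot.

In the original experiment, given $(\mathcal I_g,S,\Pi)$, the extra lists of different players are independent and have exactly the laws in step 2. The simulation thus loses at most $\sqrt{mB'/p}$ in success probability. Induction completes the proof. ∎

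### D.2 The Arm Sets

Place $u$ independent level-$(r+1)$ instances, called *blocks*, on disjoint coordinates. Since $uD_{r+1}<d$, we can leave coordinate $d$ unused. Divide the clients into $m$ types, each with at least $\lfloor M/m\rfloor\ge M/(2m)$ clients.

A client of type $i$ receives the list of player $i$ from every block. To make its arms span $\mathbb R^d$, it also receives the non-hidden arms $e_d$ and $\sqrt{1-1/w}\,e_d+e_j/\sqrt w$ for $j<d$. Over all types there are at most $ump^{r+1}+d\le K_0:=(dMB)^{7(r+1)}$ arms. Every arm has a nonzero component in at most one block.

Let $z_{q,i}$ be the hidden arm of type $i$ in block $q$. Put $P_q=\sum_iz_{q,i}z_{q,i}^\top$ and $P=\sum_qP_q$. Let $\Lambda$ be the maximum of $\|Pa\|^2$ over non-hidden arms. The added arms have $\|Pa\|^2\le1/w$. Lemma 3 with $j=\lceil\ln K_0\rceil\le8(r+1)\ln(dMB)$ gives
$$\mathbb E\Lambda\le(\mathbb E\Lambda^j)^{1/j}\le K_0^{1/j}\,\frac{2j}w\le\frac1{100\alpha}.\tag{5}$$

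One player can simulate all clients of a type using $B'=MB$. Since $r+1\le m\le M$, the probability in Lemma 4 is then at most
$$(r+1)\sqrt{mMB/p}\le d^{-3}=:\delta.\tag{6}$$

### D.3 Proof of Part (a)

Fix a block $q$, and regard the other blocks as public coins. A client $c$ of type $i$ can guess its hidden arm by sampling from $\pi_c$. Thus (6) gives $\mathbb E\pi_c(z_{q,i})\le\delta$. Together with (5),
$$\mathbb E\operatorname{tr}(PW)\le\eta d+M(u\delta+\mathbb E\Lambda+\rho)\le4M/\alpha.$$

Every unit vector $z$ satisfies $z^\top W^{-1}z\ge1/(z^\top Wz)$. Bound each client's maximum below by the average over its $u$ hidden arms, and apply Cauchy–Schwarz:
$$d\cdot\mathrm{cost}\ge\frac M{2mu}\sum_{q,i}\frac1{z_{q,i}^\top Wz_{q,i}}\ge\frac{Mum}{2\operatorname{tr}(PW)}\ge\frac{Md}{12\operatorname{tr}(PW)}.$$
Jensen's inequality gives $\mathbb E\,\mathrm{cost}\ge\alpha/48$. Some fixed instance has at least this expected cost. ∎

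### D.4 Proof of Part (b)

Independently of the arm sets, give each block an independent label $\sigma_q\in\{0,\dots,m\}$ with $\Pr(\sigma_q=i)=1/u$ for $i\in[m]$. Since $u\ge3m$, we have $\Pr(\sigma_q=0)\ge2/3$. Use standard Gaussian noise and set
$$\theta^*=\Delta\sum_{q:\,\sigma_q\ne0}z_{q,\sigma_q},\qquad\Delta^2=\frac{\alpha um}{8MT}.$$
Then $\|\theta^*\|^2\le u\Delta^2\le d^2/T\le1$.

For a client $c$ of type $i$, let $f_{c,q}$ be the fraction of steps at which it pulls $z_{q,i}$. Let $\mathbb P_{q,i}$ be the law, given $\sigma_q=i$, of the blocks, the other labels, the algorithm's coins and the whole history.

**Step 1: an unrewarded hidden arm is rarely found.** Under $\mathbb P_{q,0}$, the vector $\theta^*$ is independent of block $q$. Treat the other blocks, their labels, the noise, the coins and a uniform time step as public randomness. Each player can then compute all feedback of its clients locally.

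The bandit algorithm thus becomes an $r$-round protocol for block $q$, whose guess is the arm pulled by $c$ at the random step. By (6),
$$\mathbb E_{q,0}f_{c,q}\le\delta.\tag{7}$$

**Step 2: rewarding it changes little.** Put $\mathrm{KL}_{q,i}=\mathrm{KL}(\mathbb P_{q,0}\|\mathbb P_{q,i})$. By Lemma 1(b),
$$\sum_{i=1}^m\mathrm{KL}_{q,i}=\frac{\Delta^2}2\,\mathbb E_{q,0}\sum_x\|P_qx\|^2,$$
where $x$ runs over all pulls and questions of all clients.

By (7), pulls of hidden arms contribute at most $MT\delta$ to the expectation. Let $Z_q$ be the sum over the other pulls and the questions. Then $\mathbb E_{q,0}Z_q\le\frac32\mathbb EZ_q$, and $\sum_qZ_q\le MT(\Lambda+\rho)$ always. Therefore
$$\sum_{q,i}\mathrm{KL}_{q,i}\le\frac{\Delta^2MT}2\Big(u\delta+\tfrac32(\mathbb E\Lambda+\rho)\Big)\le\frac{\Delta^2MT}\alpha=\frac{um}8.\tag{8}$$

**Step 3: regret.** Suppose some block has label $i$ and $\Lambda\le1/4$. The arms $z_{q,i}$ with $\sigma_q=i$ have mean $\Delta$, and every other arm of type $i$ has mean at most $\Delta/2$. On every outcome, a client $c$ of type $i$ therefore has regret at least
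$$\frac{\Delta T}2\Big(\mathbf 1\{\exists q:\sigma_q=i\}-\mathbf 1\{\Lambda>\tfrac14\}-\sum_q\mathbf 1\{\sigma_q=i\}f_{c,q}\Big).$$

The first event has probability at least $1-1/e>0.63$. By (5), the second has probability at most $0.04$. By (7) and Lemma 1(a), the sum has expectation at most
$$\delta+\frac1u\sum_q\sqrt{\mathrm{KL}_{q,i}/2}.$$
By (8) and concavity, the average of this bound over $i$ is at most $\delta+1/4$.

Sum over $\lfloor M/m\rfloor$ clients of each type. Since $0.63-0.04-\delta-0.25\ge0.3$, the regret averaged over instances is at least
$$\frac M2\cdot\frac{\Delta T}2\cdot0.3\ge0.075\sqrt{\alpha dMT/48}\ge\frac{\sqrt{\alpha dMT}}{100}.$$
Some fixed instance has at least this regret. ∎

## Appendix E Proof of Theorem 4 (Lower Bound with Unrestricted Messages)

Give every client the standard basis and use standard Gaussian noise. For $0\le j\le r+1$, let $T_j=T\,M^{2^{-r}-2^{1-j}}$. Then
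$$T_{r+1}=T,\qquad T_{j+1}\le MT_j,\qquad T_{j+1}/\sqrt{T_j}=M^{2^{-r-1}}\sqrt T.$$

Measure the time of a round by the number of completed steps. Let $E_j$ be the event that no round occurs in $(T_j,T_{j+1}]$. There are $r+1$ such intervals, so under $\theta^*=0$ some $E_j$ has probability at least $1/(r+1)$. Fix this $j$. Since rounds are announced in advance, $E_j$ is determined by the coins and the observations up to $T_j$.

Define the *record* of client $c$ to contain the coins, all observations up to $T_j$ and, on $E_j$, its own observations up to $T_{j+1}$. This is an adaptive experiment with at most $4MT_j$ observations. Put
$$\Delta=\frac{\sqrt{d/(MT_j)}}{4(r+1)},$$
which is at most $1$ because $MT_j\ge T/M\ge d$. By Lemma 1(a,b), the total variation between the records under $0$ and $\Delta e_q$, averaged over $q\in[d]$, is at most $\Delta\sqrt{MT_j/d}=1/(4(r+1))$.

Let $\psi_{c,q}$ be $\mathbf 1\{E_j\}$ times the fraction of the first $\lfloor T_{j+1}\rfloor$ steps at which $c$ does not pull $e_q$. It is a function of the record. Its expectation, averaged over $q$, is at least $(1-1/d)/(r+1)\ge1/(2(r+1))$ under $0$. Hence the same average is at least $1/(4(r+1))$ under $\Delta e_q$.

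Since $T_{j+1}\ge1$, summing over clients shows that for some $q$,
$$R(T)\ge\frac{M\Delta T_{j+1}}{8(r+1)}=\frac{M^{2^{-r-1}}\sqrt{dMT}}{32(r+1)^2}.\qquad∎$$

## Appendix F Related Work

**Federated and batched bandits.** Our model is that of Li et al. [2024], and the design objective is due to Huang et al. [2021]. Theorem 1(c) is the familiar Kiefer–Wolfowitz argument. Amani et al. [2023] prove an $\Omega(dM)$ lower bound on total bits for stochastic contexts, which does not constrain rounds when messages have $d^2$ bits. Karpov and Zhang [2024] trade rounds against gap-dependent regret for a common arm set.

Doubly logarithmic schedules come from batched bandits [Perchet et al., 2016; Gao et al., 2019; Ruan et al., 2021]. The schedule in Algorithm 2 and the proof of Theorem 4 adapt those ideas. Theorem 3 identifies a different obstruction: rounds are needed to discover how the arm sets fit together.

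**Limited interaction.** Dobzinski et al. [2014] and Assadi and Khanna [2018] obtain upper bounds with exponent $1/(r+1)$ for allocation and coverage problems. Recursive instances with decoys drawn from product marginals, and the simulation in Lemma 4, come from Alon et al. [2015], Assadi [2017], and Assadi and Khanna [2018]. The last of these proves a $k^{\Omega(1/r)}$ lower bound for maximum $k$-coverage. Indyk et al. [2020] study composable core-sets for spectral objectives, where a solution is selected from vectors uploaded in one round.

To our knowledge, the new ingredients here are the random-frame construction giving the exact design exponent, its transfer to regret in the presence of rewards and conversations, and the contraction of deficits in Lemma 2.
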